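\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Bias Bound for Particle\\[3pt]
Approximations of Lagged Feynman-Kac Formulae}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
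We consider the lagged Diffusion Monte Carlo (DMC) estimator of the invariant
measure of a Feynman-Kac model, with $N$ walkers and lag $l$. Awadelkarim,
Caffarel, Del Moral and Jasra identified its almost sure long-time limit and
showed that this limit lies within $\mathcal{O}(e^{-\kappa l}/N)$ of the target.
Their proof combines a Poisson equation on path space and martingale
inequalities with two quoted theorems, the time-uniform bias bound for particle
systems and the exponential stability of Feynman-Kac semigroups. We give a short,
self-contained proof under the same assumption, with explicit constants. It rests
on a distance between random probability measures in which one Feynman-Kac step
is a strict contraction and, by Jensen's inequality, one sampling step costs
$\mathcal{O}(1/N)$. The almost sure convergence needs only a second moment. The
same estimates give the central limit theorem of those authors, and their
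$\mathbb{L}_1$-bound with $\sqrt{l/N}$ in place of $l/\sqrt{N}$.

\smallskip
\noindent\textbf{Keywords:} Feynman-Kac Formula, Diffusion Monte Carlo,
Population Bias.
\end{abstract}

\section{Introduction}

Feynman-Kac (FK) formulae describe ground states in physics, filters in
statistics and conditioned processes in probability; see \cite{delm} for a
general account. Given a Markov chain $(X_n)_{n\geq0}$ with initial law $\eta_0$
and kernel $M$, and a bounded measurable potential $G>0$, the FK measures are
\begin{equation}\label{eq:fk}
\eta_n(\varphi):=
\frac{\EE\big[\varphi(X_n)\prod_{p<n}G(X_p)\big]}{\EE\big[\prod_{p<n}G(X_p)\big]}.
\end{equation}
One often wants their limit $\eta_\infty$, since $\eta_\infty(G)$ is the leading
eigenvalue of $Q(x,dy):=G(x)M(x,dy)$.

Diffusion Monte Carlo (DMC) replaces $\eta_n$ by the empirical measure of $N$
interacting walkers. Its time averages retain a bias of order $1/N$, however long
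the run. Physicists reduce this bias by weighting each measurement with the mean
potentials of the preceding $l$ generations \cite{heth,cs}. This amounts to
approximating the \emph{lagged} FK formula
\begin{equation}\label{eq:lagged}
\overline{\mu}^l_n(\varphi):=\frac{\mu^l_n(\varphi)}{\mu^l_n(1)}
\quad\text{with}\quad
\mu^l_n(\varphi):=\frac1n\sum_{0\leq k<n}\eta_kQ^l(\varphi).
\end{equation}

The main result of Awadelkarim, Caffarel, Del Moral and Jasra
\cite[Theorem 4.1 and Corollary 4.1]{acdj} justifies this practice: for any fixed
$N$, the estimator converges almost surely to a limit within
$\mathcal{O}(e^{-\kappa l}/N)$ of $\eta_\infty(\varphi)$. Their proof has three
ingredients. The first is an $\mathbb{L}_p$-bound for averages over sliding
windows, derived from a Poisson equation on path space, a family of martingales
and the Burkholder-Davis-Gundy inequality. The second is the exponential
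stability of the FK semigroup, quoted from \cite[Chapter 4]{delm}. The third, also
quoted, is the time-uniform $\mathcal{O}(1/N)$ bias of the particle system. The
usual proof of the latter writes the error as a telescoping sum, expands each
term to second order, bounds the resulting covariances and sums them using
multi-step semigroup estimates; see \cite{dm,delm,ddp}, and
\cite[Appendix E]{zl} for a recent account.

The result has since been extended to ancestral lines, by treating the windows as
a uniformly ergodic Markov chain \cite{cdg}, and to non-compact spaces, by
Lyapunov methods \cite{dgj}. Here we keep the setting of \cite{acdj} and give a
proof from first principles.

\subsection{Summary of Main Results and Article Structure}

We compare two random probability measures through the expected values of the
ratios $\mu(f)/\mu(g)$, where $0\leq f\leq g$ and $g$ varies by at most a fixed
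factor $K$. In the resulting distance, one FK step contracts by a factor $\rho<1$
and drawing $N$ samples costs at most $K/N$. Each fact takes a few lines
(Lemma \ref{lem:key}). The error of the particle system therefore satisfies
$d_{n+1}\leq\rho\,d_n+K/N$, and the lag contracts $l$ more times. Under the
assumption of \cite{acdj}, and with the same numbering of results, we obtain the
following.
\begin{itemize}
\item The almost sure limit and the $\mathcal{O}(e^{-\kappa l}/N)$ bound, for all
$N,l\geq1$ and with explicit constants (Theorem \ref{theo:main} and Corollary
\ref{cor:main}). The whole proof consists of Sections
\ref{sec:ass}--\ref{sec:lag} and Lemma \ref{lem:lln}. Beyond basic measure theory
it uses only Jensen's inequality and Banach's fixed point theorem. It involves no
Poisson equation, martingale inequality, ergodic theorem, eigenfunction or
second-order expansion.
\item As complements, a time-uniform $\mathbb{L}_1$-bound of order $\sqrt{l/N}$
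(Theorem \ref{theo:l1}) and the central limit theorem (Theorem \ref{theo:clt}).
Neither is needed for the main result.
\end{itemize}

The individual steps have precedents. The contraction is a form of Hopf's
oscillation inequality for positive operators \cite{hopf}. The use of Jensen's
inequality on a self-normalized average comes from the analysis of particle Gibbs
samplers in \cite[Section 4]{alv} and \cite{ldm}. Huggins and Roy \cite{hr} apply
it to the bias on path space, where the bound grows linearly with time.
Alternating a contraction with a sampling error is familiar in filtering, with
distances that give the rate $N^{-1/2}$; see for instance \cite{rvh}. Lemma
\ref{lem:lln} is Rajchman's subsequence argument \cite[Theorem 5.1.2]{chung}. Our
contribution is the choice of a single distance for which both one-step estimates
hold, the second at rate $1/N$. We are not aware of an earlier proof of the
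time-uniform bias bound along these lines.

Section \ref{sec:fk} fixes the model and the algorithm, and Section \ref{sec:est}
defines the estimator. The results are stated and proved in Section
\ref{sec:main}, with two short lemmas placed in the appendix.

\section{Feynman-Kac Formulae and Diffusion Monte Carlo}\label{sec:fk}

\subsection{Notation}

On a measurable space $(\sE,\mathcal{E})$, we write $\cP(\sE)$ for the
probability measures and $\Bb(\sE)$ for the bounded measurable functions, with
supremum norm $\|\cdot\|$. We set $\mu(\varphi)=\int\varphi\,d\mu$, and kernels
act on functions and measures in the usual way. The distance
$\tv{\mu-\nu}=\sup_{A\in\mathcal{E}}|\mu(A)-\nu(A)|$ makes $\cP(\sE)$ complete,
and
\begin{equation}\label{eq:tv}
|\mu(\varphi)-\nu(\varphi)|\leq(\sup\varphi-\inf\varphi)\,\tv{\mu-\nu}.
\end{equation}
The empirical measure of $x\in\sE^N$ is $m(x)=\frac1N\sum_{i=1}^N\delta_{x^i}$.
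Finally, $\mathbb{N}=\{1,2,\dots\}$.

\subsection{Feynman-Kac Semigroups}

For $\mu\in\cP(\sE)$, put
$$
\Phi(\mu)(\varphi):=\frac{\mu Q(\varphi)}{\mu(G)},
\quad\text{so that}\quad
\Phi^l(\mu)(\varphi)=\frac{\mu Q^l(\varphi)}{\mu Q^l(1)}.
$$
The measures \eqref{eq:fk} then satisfy $\eta_{n+1}=\Phi(\eta_n)$.

\subsection{Diffusion Monte Carlo}

The walkers $\xi_n=(\xi^1_n,\dots,\xi^N_n)$ form the Markov chain on $\sE^N$ with
initial law $\eta_0^{\otimes N}$ and kernel
$$
R^N(x,\cdot):=\Phi(m(x))^{\otimes N}.
$$
We write $\eta^N_n=m(\xi_n)$, $\cF_n=\sigma(\xi_0,\dots,\xi_n)$ and
$\xi_{j:k}=(\xi_j,\dots,\xi_k)$.

\section{Numerical Estimator}\label{sec:est}

For a lag $l\in\mathbb{N}$ and $\varphi\in\Bb(\sE)$, the window that starts at
time $k$ contributes
$$
F_\varphi(\xi_{k:k+l}):=\eta^N_{k+l}(\varphi)\prod_{k\leq p<k+l}\eta^N_p(G).
$$
The DMC counterpart of \eqref{eq:lagged} is
\begin{equation}\label{eq:est}
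\overline{\mu}^{l,N}_n(\varphi):=\frac{\mu^{l,N}_n(\varphi)}{\mu^{l,N}_n(1)}
\quad\text{with}\quad
\mu^{l,N}_n(\varphi):=\frac1n\sum_{0\leq k<n}F_\varphi(\xi_{k:k+l}).
\end{equation}
By the definition of $R^N$, we have
$\eta^N_p(G)\,\EE[\eta^N_{p+1}(\varphi)\mid\cF_p]=\eta^N_pQ(\varphi)$. Applying
this for $p=k+l-1,\dots,k$ gives the usual unbiasedness identity
\begin{equation}\label{eq:unbiased}
\EE[F_\varphi(\xi_{k:k+l})\mid\cF_k]=\eta^N_kQ^l(\varphi).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Assumption}\label{sec:ass}

Our only hypothesis is that of \cite{acdj}.
\begin{itemize}
\item[(\textbf{A1})] For some $c<\infty$, $\theta\in(0,1)$ and
$\beta\in\cP(\sE)$, and all $x,y\in\sE$,
$$
G(x)\leq c\,G(y)\quad\text{and}\quad
\theta\beta\leq M(x,\cdot)\leq\theta^{-1}\beta.
$$
\end{itemize}
Put $K:=c\,\theta^{-2}>1$ and $\rho:=1-\theta^2$. For non-negative
$u\in\Bb(\sE)$, (A1) gives
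\begin{equation}\label{eq:Q}
\theta\,\beta(u)\,G\leq Q(u)\leq\theta^{-1}\beta(u)\,G.
\end{equation}

\subsection{A Distance Built from Ratios}

Let $\cG$ be the set of $g\in\Bb(\sE)$ such that $0<g(x)\leq Kg(y)$ for all
$x,y$. It contains $1$ and $G$, and $Q(\cG)\subset\cG$ by \eqref{eq:Q}. Let $\cU$
be the set of maps $U:\cP(\sE)\to[0,1]$ of the form
$$
U(\mu)=\frac{\mu(f)}{\mu(g)}
\quad\text{with}\quad g\in\cG,\quad f\in\Bb(\sE),\quad 0\leq f\leq g.
$$
Replacing $f$ by $g-f$ shows that $1-U\in\cU$. For possibly random probability
measures $\mu$ and $\nu$, define
$$
d(\mu,\nu):=\sup_{U\in\cU}\big|\EE[U(\mu)]-\EE[U(\nu)]\big|.
$$
This quantity satisfies the triangle inequality.

\begin{lem}\label{lem:key}
Under (A1), the following hold.
\begin{itemize}
\item[(i)] For possibly random $\mu$ and $\nu$, we have
$d(\Phi(\mu),\Phi(\nu))\leq\rho\,d(\mu,\nu)$.
\item[(ii)] If, given $\mu$, the coordinates of $\zeta=(\zeta^1,\dots,\zeta^N)$
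are independent with law $\mu$, then $d(m(\zeta),\mu)\leq K/N$.
\item[(iii)] For non-random $\mu$ and $\nu$, we have
$\tv{\mu-\nu}\leq d(\mu,\nu)\leq K\tv{\mu-\nu}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $U\in\cU$ be given by the pair $(f,g)$.

(i) By \eqref{eq:Q}, $Q(u)\geq\theta^2\frac{\beta(u)}{\beta(g)}Q(g)$ for
$u\geq0$. Take $u=f$ and $u=g-f$. With $a:=\theta^2U(\beta)$, this gives
$$
a\,Q(g)\leq Q(f)\leq(a+\rho)\,Q(g).
$$
Hence the pair $\big(\rho^{-1}(Q(f)-aQ(g)),\,Q(g)\big)$ defines some $U'\in\cU$,
and $U\circ\Phi=a+\rho\,U'$. The constant $a$ cancels in the difference of
expectations, which proves (i).

(ii) By conditioning, we may take $\mu$ non-random. Use symmetry, then Jensen's
inequality given $\zeta^1$, and then $g\leq K\mu(g)$:
$$
\EE[U(m(\zeta))]
=\EE\left[\frac{Nf(\zeta^1)}{\sum_{i=1}^Ng(\zeta^i)}\right]
\geq\EE\left[\frac{Nf(\zeta^1)}{g(\zeta^1)+(N-1)\mu(g)}\right]
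\geq\frac{N\,U(\mu)}{K+N-1}
\geq U(\mu)-\frac KN.
$$
The same inequality for $1-U$ is the matching upper bound.

(iii) For the first inequality take $(f,g)=(1_A,1)$. For the second, put
$t=U(\nu)$ and $h=f-tg$. Then $\nu(h)=0$ and $-t\|g\|\leq h\leq(1-t)\|g\|$, so
\eqref{eq:tv} gives
\[
|U(\mu)-U(\nu)|=\frac{|\mu(h)-\nu(h)|}{\mu(g)}
\leq\frac{\|g\|}{\mu(g)}\tv{\mu-\nu}\leq K\tv{\mu-\nu}.\qedhere
\]
\end{proof}

By (i) and (iii), $\Phi$ is a contraction of the complete metric space
$(\cP(\sE),d)$. It therefore has a unique fixed point $\eta_\infty$, and
$\tv{\eta_n-\eta_\infty}\to0$.

\subsection{Particle System as a Markov Chain}

Since $\Phi(\mu)\geq\theta\beta$ for every $\mu$, we have Doeblin's condition
$R^N(x,\cdot)\geq\theta^N\beta^{\otimes N}$. This common part cancels in
differences, so $R^N$ contracts total variation by the factor $r:=1-\theta^N$.
It thus has a unique invariant law $\Pi^N$, and
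\begin{equation}\label{eq:doeblin}
\tv{\nu(R^N)^j-\Pi^N}\leq r^j
\quad\text{for all }\nu\in\cP(\sE^N)\text{ and }j\geq0.
\end{equation}
The law $\Pi^N=\Pi^NR^N$ is exchangeable. Its one-particle marginal is
$\pi^N=\int m(x)\,\Pi^N(dx)$.

\begin{prop}\label{prop:bias}
Under (A1), let $N\in\mathbb{N}$ and $\delta:=K/(\theta^2N)$. Then
$$
\sup_{n\geq0}d(\eta^N_n,\eta_n)\leq\delta
\quad\text{and}\quad
\tv{\pi^N-\eta_\infty}\leq\delta.
$$
\end{prop}

\begin{proof}
Put $d_n=d(\eta^N_n,\eta_n)$. Lemma \ref{lem:key} gives $d_0\leq K/N$ and
$$
d_{n+1}\leq d\big(\eta^N_{n+1},\Phi(\eta^N_n)\big)
+d\big(\Phi(\eta^N_n),\Phi(\eta_n)\big)\leq\frac KN+\rho\,d_n.
$$
As $\delta=K/N+\rho\,\delta$, induction yields $d_n\leq\delta$. In particular
$|\EE[\eta^N_n(A)]-\eta_n(A)|\leq\delta$ for every $A\in\mathcal{E}$. Now let
$n\to\infty$, noting that $\EE[\eta^N_n(A)]\to\pi^N(A)$ by \eqref{eq:doeblin}.
\end{proof}

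\subsection{The Effect of the Lag}\label{sec:lag}

\begin{theorem}[{\cite[Theorem 4.1]{acdj}}]\label{theo:main}
Under (A1), let $N,l\in\mathbb{N}$ and $\varphi\in\Bb(\sE)$. With probability
one,
$$
\lim_{n\to\infty}\overline{\mu}^{l,N}_n(\varphi)-\eta_\infty(\varphi)
=\Phi^l(\pi^N)(\varphi)-\Phi^l(\eta_\infty)(\varphi).
$$
\end{theorem}

\begin{proof}
Lemma \ref{lem:lln} in the appendix and \eqref{eq:unbiased} show that, almost
surely,
$$
\mu^{l,N}_n(\varphi)\longrightarrow
\int m(x)\big(Q^l(\varphi)\big)\,\Pi^N(dx)=\pi^NQ^l(\varphi).
$$
Likewise $\mu^{l,N}_n(1)\to\pi^NQ^l(1)>0$. Divide, and recall that
$\eta_\infty=\Phi^l(\eta_\infty)$.
\end{proof}

\begin{cor}\label{cor:main}
Under (A1), let $N,l\in\mathbb{N}$ and $\varphi\in\Bb(\sE)$. With probability
one,
$$
\lim_{n\to\infty}\big|\overline{\mu}^{l,N}_n(\varphi)-\eta_\infty(\varphi)\big|
\leq\frac{2c^2}{\theta^6}\,\frac{(1-\theta^2)^l\,\|\varphi\|}{N}.
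$$
\end{cor}

\begin{proof}
By Theorem \ref{theo:main}, \eqref{eq:tv}, Lemma \ref{lem:key} and Proposition
\ref{prop:bias}, the limit is at most
\[
2\|\varphi\|\,d\big(\Phi^l(\pi^N),\Phi^l(\eta_\infty)\big)
\leq2\|\varphi\|\,\rho^lK\,\tv{\pi^N-\eta_\infty}
\leq2\|\varphi\|\,\rho^l\frac{K^2}{\theta^2N}.\qedhere
\]
\end{proof}

This is \cite[Corollary 4.1]{acdj} with $C=2c^2\theta^{-6}$ and
$\kappa=-\log(1-\theta^2)$, and it completes the proof of the main result.

\begin{rem}
Two features of $d$ account for the brevity. First, the supremum over $g$ already
includes every reweighting that later steps can produce. This is why a single
step of $\Phi$ contracts $d$, although it may expand total variation. Second, the
expectation is inside the absolute value, which is why sampling costs $1/N$
rather than $1/\sqrt N$. Unrolling the recursion for $d_n$ would recover the
classical telescoping sum, but there is no need to expand its terms or to bound
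the variance of $\eta^N_n$.
\end{rem}

\subsection{Non-Asymptotic Bounds}

Proposition \ref{prop:bias} also controls the fluctuations at a finite time.

\begin{theorem}\label{theo:l1}
Under (A1), there is a $C<\infty$, depending only on $c$ and $\theta$, such that
for all $n,N,l\in\mathbb{N}$ and $\varphi\in\Bb(\sE)$,
$$
\EE\big|\overline{\mu}^{l,N}_n(\varphi)-\overline{\mu}^l_n(\varphi)\big|
\leq C\|\varphi\|\sqrt{l/N}.
$$
\end{theorem}

\begin{proof}
For $\varphi\neq0$, adding the constant $\frac{K+1}{K-1}\|\varphi\|$ leaves the
error unchanged, multiplies the norm by at most $\frac{2K}{K-1}$ and produces an
element of $\cG$. So assume $\varphi\in\cG$, and write
$$
\overline{\mu}^{l,N}_n(\varphi)-\overline{\mu}^l_n(\varphi)
=\frac{\mu^{l,N}_n(\varphi)-\mu^l_n(\varphi)}{\mu^l_n(1)}
-\overline{\mu}^{l,N}_n(\varphi)\,\frac{\mu^{l,N}_n(1)-\mu^l_n(1)}{\mu^l_n(1)}.
$$
Let $s=(l+2)K\delta\leq3c^2\theta^{-6}\,l/N$. Both
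$\overline{\mu}^{l,N}_n$ and $\overline{\mu}^l_n$ are probability measures, so
Lemma \ref{lem:l1} bounds the $\mathbb{L}_1$-error by
$2\|\varphi\|\min\{1,s+2\sqrt s\}\leq6\|\varphi\|\sqrt s$.
\end{proof}

This implies the bound $C\|\varphi\|\,l/\sqrt N$ of \cite[Theorem 4.2]{acdj}.
Finer estimates, which also capture the averaging in $n$, are obtained under
Lyapunov conditions in \cite{dgj}.

\subsection{Central Limit Theorem}

Here we follow the martingale approach of \cite{acdj}, written in the form due to
Gordin \cite{gordin}. Set
$$
\overline{F}_\varphi:=\frac{F_\varphi-\Phi^l(\pi^N)(\varphi)\,F_1}{\pi^NQ^l(1)}
\quad\text{and}\quad
Y_k:=\overline{F}_\varphi(\xi_{k:k+l}).
$$
By \eqref{eq:unbiased}, $Y_k$ is centered in the stationary regime. For $n\geq l$
put
$$
D(\xi_{n-l:n}):=\sum_{k\geq n-l}\big(\EE[Y_k\mid\cF_n]-\EE[Y_k\mid\cF_{n-1}]\big).
$$
By the Markov property and \eqref{eq:forget}, this defines a bounded function $D$
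that does not depend on $n$. Let $\sigma^2$ be the mean of $D(\xi_{0:l})^2$ when
$\xi_0\sim\Pi^N$.

\begin{theorem}[{\cite[Theorem 4.3]{acdj}}]\label{theo:clt}
Under (A1), let $N,l\in\mathbb{N}$ and $\varphi\in\Bb(\sE)$. As $n\to\infty$,
$$
\sqrt n\,\big(\overline{\mu}^{l,N}_n(\varphi)-\Phi^l(\pi^N)(\varphi)\big)
\longrightarrow\mathcal{N}(0,\sigma^2)\quad\text{in distribution}.
$$
\end{theorem}

\begin{proof}
Let $S_n=\sum_{k<n}Y_k$. The left side is $n^{-1/2}S_n$ times
$\pi^NQ^l(1)/\mu^{l,N}_n(1)$, a factor that tends to $1$ almost surely. By
\eqref{eq:forget}, $H_n:=\sum_{k\geq0}\EE[Y_k\mid\cF_n]$ is a martingale, and
$H_n-S_n$ is bounded uniformly in $n$. Its increments are $D(\xi_{n-l:n})$ for
$n\geq l$, so Lemma \ref{lem:lln} applied to $D^2$ gives
$n^{-1}\sum_{k=1}^n(H_k-H_{k-1})^2\to\sigma^2$ almost surely. For a martingale
with uniformly bounded increments, this implies that $n^{-1/2}H_n$ converges in
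distribution to $\mathcal{N}(0,\sigma^2)$ \cite[Theorem 3.2]{hall}.
\end{proof}

\begin{rem}
For windows of $l+1$ states, the Poisson solution constructed in
\cite[Appendix B]{acdj} is $\sum_{i\geq0}\EE[Y_{q+i(l+1)}\mid\cF_{q+l}]$ at
$\xi_{q:q+l}$. Grouping the terms of $D$ according to $k$ modulo $l+1$ shows that
$D$ is the martingale increment used there. The two asymptotic variances
therefore coincide.
\end{rem}

\appendix

\section{Proofs}

\subsection{A Strong Law for Windows}

\begin{lem}\label{lem:lln}
Under (A1), let $F\in\Bb(\sE^{N(l+1)})$ and
$\check F(x):=\EE[F(\xi_{0:l})\mid\xi_0=x]$. Then, almost surely,
$$
\frac1n\sum_{0\leq k<n}F(\xi_{k:k+l})\longrightarrow\Pi^N(\check F).
$$
\end{lem}

\begin{proof}
Put $Y_k=F(\xi_{k:k+l})-\Pi^N(\check F)$, $S_n=\sum_{k<n}Y_k$ and $B=2\|F\|$, so
that $|Y_k|\leq B$. The Markov property and \eqref{eq:doeblin} give
\begin{equation}\label{eq:forget}
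\big|\EE[Y_k\mid\cF_j]\big|
=\big|(R^N)^{k-j}(\check F)(\xi_j)-\Pi^N(\check F)\big|
\leq B\,r^{k-j}\qquad(j\leq k).
\end{equation}
Since $Y_j$ is $\cF_{j+l}$-measurable,
$|\EE[Y_jY_k]|\leq B^2r^{\max\{k-j-l,\,0\}}$ for $j\leq k$. Summing, we get
$$
\EE[S_n^2]\leq2nB^2\,(l+\theta^{-N}).
$$
Thus $\sum_{i\geq1}(S_{i^2}/i^2)^2$ has finite mean, and $S_{i^2}/i^2\to0$ almost
surely. Finally, $|S_n-S_{i^2}|\leq2iB$ for $i^2\leq n<(i+1)^2$, so $S_n/n\to0$
almost surely.
\end{proof}

\subsection{An \texorpdfstring{$\mathbb{L}_1$}{L1}-Estimate}

The next lemma is used only for Theorem \ref{theo:l1}.

\begin{lem}\label{lem:l1}
Under (A1), let $n,N,l\in\mathbb{N}$, $g\in\cG$ and $s=(l+2)K\delta$. Then
$$
\EE\big|\mu^{l,N}_n(g)-\mu^l_n(g)\big|\leq(s+2\sqrt s)\,\mu^l_n(g).
$$
\end{lem}

\begin{proof}
For $h\in\cG$, put $W_p(h)=\eta^N_p(h)/\eta_p(h)$. The maps
$\mu\mapsto\mu(h)/(K\eta_p(h))$ and $\mu\mapsto\eta_p(h)/(K\mu(h))$ belong to
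$\cU$ and equal $1/K$ at $\eta_p$. Proposition \ref{prop:bias} therefore gives
$$
\EE[W_p(h)]-1\leq K\delta
\quad\text{and}\quad
-\EE[\log W_p(h)]\leq\EE[1/W_p(h)]-1\leq K\delta.
$$
Fix $k$ and consider
$$
Z:=\frac{F_g(\xi_{k:k+l})}{\eta_kQ^l(g)}=W_{k+l}(g)\prod_{k\leq p<k+l}W_p(G).
$$
The product form gives $-\EE[\log Z]\leq(l+1)K\delta$, while \eqref{eq:unbiased}
gives $\EE[Z]=\EE[W_k(Q^l(g))]\leq1+K\delta$. As $\log z\leq2(\sqrt z-1)$, it
follows that
$$
\EE\big[(\sqrt Z-1)^2\big]\leq\EE[Z-1-\log Z]\leq s.
$$
Since $Z-1=(\sqrt Z-1)^2+2(\sqrt Z-1)$, we obtain $\EE|Z-1|\leq s+2\sqrt s$.
Multiply by $\eta_kQ^l(g)$ and average over $0\leq k<n$.
\end{proof}

\end{document}
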